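\documentclass[journal,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{define}{Definition}
\newtheorem{note}{Note}
\newcommand{\code}{\mathcal C}
\newcommand{\dual}{\code^\perp}
\newcommand{\F}{\mathbb F_2}
\newcommand{\rhoD}{\rho^{\mathrm D}}
\newcommand{\FER}{\operatorname{FER}}
\newcommand{\ML}{\mathrm{ML}}
\renewcommand{\vec}[1]{\bm{#1}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Worst-Case Growth of the\\ Stopping Redundancy Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Redundant rows in a parity-check matrix bring iterative decoding over the binary erasure channel closer to maximum-likelihood (ML) decoding. The $\ell$-th stopping redundancy is the number of rows needed to remove all stopping sets of size at most $\ell$ that some dual codeword can remove. In this work, its maximum over all binary linear $[n,k]$ codes is determined up to a factor $2^{O(\log^2 n)}$, for $1\le\ell\le n-k$. It is $2^\ell$ for $\ell\le k$, and $2^{-k}\binom{k+\ell}{k}$ for $\ell\ge k$. If only the ML-decodable stopping sets have to be removed, the exponent is strictly smaller whenever $k$ and $\ell-k$ are positive fractions of $n$. In this setting, $2^{O(k+\log^2n)}(\ell/k)^{2k/3}$ rows suffice for all $\ell\ge k$. Finally, every binary linear code has a parity-check matrix with at most $(5/4)^{n+o(n)}$ rows whose frame error rate, at each fixed erasure probability, is within a polynomial factor of the ML one. For rates $R\ge2/5$, this is achieved with $2^{n(h(R/2)-R)+o(n)}$ rows, where $h$ is the binary entropy function, and this exponent is optimal.
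\end{abstract}

\section{Introduction}
\IEEEPARstart{O}{n} the binary erasure channel (BEC), the iterative decoder of a linear code repeatedly looks for a parity check that involves a single erased symbol. It halts when the remaining erasures form a \emph{stopping set}~\cite{di}. The maximum-likelihood (ML) decoder, in effect, has all dual codewords at its disposal. The gap between the two can be closed by adding rows to the parity-check matrix, and the question is how many rows this takes.

Schwartz and Vardy~\cite{sv} posed the question for stopping sets smaller than the minimum distance $d$, and called the answer the \emph{stopping redundancy}. Bounds based on uniformly random dual codewords were obtained in~\cite{hs,hsv,ht,aa}. A hierarchy of redundancies, indexed by the size $\ell<d$ of the stopping sets, was introduced in~\cite{hehn}. Redundant rows of bounded weight for random regular LDPC codes were studied recently in~\cite{zhu}.

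Yakimenka, Skachek, Bocharova and Kudryashov~\cite{ysbk} extended the hierarchy to all $\ell\le r=n-k$, where $n$ is the length and $k$ is the dimension of the code. Their main bound~\cite[Thm.~2]{ysbk} starts from a given matrix and adds uniformly random dual codewords. Such a codeword removes a decodable stopping set of size $\ell$ with probability $\ell2^{-\ell}$. Accordingly, the bound is $2^\ell$ up to polynomial factors, unless the initial matrix already leaves fewer than $2^\ell$ such sets.

For $\ell=r$, two further results are available. Hollmann and Tolhuizen~\cite{ht} showed that $2^{r-1}$ rows give ML performance. Weber and Abdel-Ghaffar~\cite[Thms.~3, 4]{wag} showed that the dual codewords of weight at most $k+1$ suffice, which gives $2^{nh((k+1)/n)}$ rows for $k\le n/2-1$. To our knowledge, these are the best published exponents for general codes.

In this work, we first determine the worst case of the hierarchy over all $[n,k]$ codes, up to a factor $2^{O(\log^2n)}$ (Corollary~\ref{cor:exact}). The base two cannot be lowered for $\ell\le k$. For $\ell>k$, the correct order is $2^{-k}\binom{k+\ell}{k}$, whatever the length.

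This result concerns all stopping sets that some dual codeword can remove. The proof in~\cite{ysbk} deals with the smaller family of ML-decodable sets, which is what the frame error rate depends on. For that family we go further. By using codewords of the code itself to locate the unerased positions, we obtain a strictly smaller exponent whenever $k$ and $\ell-k$ are positive fractions of $n$. At low rates, $(\ell/k)^k$ is replaced by $(\ell/k)^{2k/3}$, up to a factor $2^{O(k+\log^2n)}$ (Corollary~\ref{cor:block}). We do not determine the exact exponent of this variant for $\ell>k$.

Next, we consider the conclusion drawn in~\cite[Cor.~1]{ysbk}, that the two decoders have the same error probability. For rates $R\ge1/2$, exact equality can require $2^{r-1}/r$ rows. We show that equality up to a polynomial factor, at each fixed erasure probability, takes exponentially fewer than $2^r$ rows for every code of any fixed rate (Corollary~\ref{cor:fer}). The resulting exponent is optimal for $R\ge2/5$. A second bound is optimal to first order as $R\to0$. Neither bound assumes anything about the minimum distance.

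Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:upper} treats the worst case of the hierarchy, and Section~\ref{sec:ml} treats ML performance. The exponents are compared in Section~\ref{sec:num}, and open questions are listed in Section~\ref{sec:concl}. Two converse proofs are placed in the appendices.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
Throughout, $\code$ is a binary linear $[n,k,d]$ code with $1\le k<n$, redundancy $r=n-k$ and rate $R=k/n$, and $1\le\ell\le r$. We write $[n]=\{1,\dots,n\}$. The columns of a generator matrix of $\code$ are $\vec g_1,\dots,\vec g_n\in\F^k$. Thus, $\vec x\in\dual$ if and only if $\sum_jx_j\vec g_j=\vec0$. A parity-check matrix is any matrix whose rows span $\dual$.

Logarithms are binary, and $h$ is the binary entropy function. We use the standard estimates
\begin{equation}\label{eq:binom}
\frac{2^{Nh(a/N)}}{N+1}\le\binom Na\le2^{Nh(a/N)}.
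\end{equation}
For $a\le N/2$, the upper estimate also holds for $\sum_{i\le a}\binom Ni$.

For real $w,\ell>0$, define
\[
B(w,\ell)\triangleq\min_{0<z\le1}z^{-w}(1-z/2)^{-\ell},
\]
and $E(w,\ell)\triangleq\log B(w,\ell)$. The minimum is attained at $z=\min\{1,2w/(w+\ell)\}$, so
\begin{equation}\label{eq:E}
E(w,\ell)=\begin{cases}\ell,&\ell\le w,\\
(w+\ell)\,h\!\left(\frac{w}{w+\ell}\right)-w,&\ell\ge w.\end{cases}
\end{equation}
The function $E$ is continuous and homogeneous of degree one. In the region $w\le\ell$, it is strictly increasing in both arguments, and
\begin{equation}\label{eq:Bsize}
\left(\frac{\ell}{2w}\right)^w\le B(w,\ell)\le\left(\frac{\mathrm e\ell}{w}\right)^w.
\end{equation}
In particular, $w<E(w,\ell)<\ell$ whenever $w<\ell$.

\subsection{Stopping Sets and Stopping Redundancy}
\begin{define}
A vector $\vec x$ \emph{covers} $S\subseteq[n]$ \emph{at} $e$ if $\supp(\vec x)\cap S=\{e\}$. A nonempty set that is covered by no row of a matrix is a \emph{stopping set} of that matrix. A set is \emph{coverable} if some dual codeword covers it. It is \emph{decodable} if it contains the support of no nonzero codeword of $\code$.
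\end{define}

The ML decoder corrects exactly the decodable erasure patterns. Decodable sets have size at most $r$, and their subsets are decodable. We use three facts from linear algebra.
\begin{enumerate}
\item[F1)] Some dual codeword covers $S$ at $e\in S$ if and only if $\vec g_e$ lies in the span of the columns outside $S$.
\item[F2)] A set $S$ is decodable if and only if the columns outside $S$ span $\F^k$. In that case, every vector in $\F^S$ is the restriction of exactly $2^{r-|S|}$ dual codewords.
\item[F3)] Let the columns indexed by $T$ form a basis. For $f\in T$, let $\vec c^f\in\code$ be the codeword whose support meets $T$ exactly in $f$. Then $\vec g_j=\sum_{f\in T}c^f_j\,\vec g_f$ for all $j$.
\end{enumerate}

\begin{define}
The $\ell$-th \emph{stopping redundancy} $\rho_\ell(\code)$ is the least number of rows in a parity-check matrix that covers all coverable sets of size at most $\ell$. Similarly, $\rhoD_\ell(\code)$ is the least number of rows in a parity-check matrix that covers all nonempty decodable sets of size at most $\ell$.
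\end{define}

By F1 and F2, $\rhoD_\ell(\code)\le\rho_\ell(\code)$. With $\rhoD_\ell(\code)$ rows, the iterative decoder corrects all decodable patterns of size at most $\ell$. With $\rho_\ell(\code)$ rows, it also recovers every recoverable symbol of the other patterns of size at most $\ell$.

\begin{note}
The quantity $\rho_\ell$ is the one given by~\cite[Defs.~3, 6]{ysbk}. That paper identifies coverable sets with decodable sets, and the proof of its Theorem~2 bounds $\rhoD_\ell$. The two quantities agree for $\ell\le d$, but the families of sets differ in general. For $d\ge3$, the support of a minimum-weight codeword together with one more position is coverable and not decodable.
\end{note}

Let $\Psi_H(i)$ be the number of patterns of size $i$ that the iterative decoder with the matrix $H$ fails to correct completely. Let $\Psi_{\ML}(i)$ be the same number for the ML decoder. For erasure probability $0<p<1$, the frame error rate of either decoder is
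\[
\FER(p)=\sum_i\Psi(i)\,p^i(1-p)^{n-i}.
\]

The next lemma is the covering argument behind the bounds in~\cite{hs,ht,aa}, stated for an arbitrary distribution.

\begin{lemma}\label{lem:cover}
Let $\nu$ be a probability distribution on $\dual$. Given at most $2^n$ subsets of $\dual$, each of probability at least $q>0$, there is a list of at most $2n/q$ dual codewords that meets all of them.
\end{lemma}
\begin{IEEEproof}
Draw $\lceil n/q\rceil$ independent samples from $\nu$. The expected number of missed subsets is at most $2^n\mathrm e^{-n}<1$.
\end{IEEEproof}

Any such list becomes a parity-check matrix after at most $r$ more rows are added.

\section{Upper Bounds on Stopping Redundancy}\label{sec:upper}
We begin with the distribution that replaces the uniform one. Given $A\subseteq[n]$ and $0<z\le1$, form a set $Z$ by keeping each element of $A$ independently with probability $z$. Then choose $\vec x$ uniformly among the dual codewords supported in $Z$. Denote the distribution of $\vec x$ by $\nu_{A,z}$. Working inside a random set of coordinates is familiar from information set decoding~\cite{prange}.

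\begin{lemma}\label{lem:window}
Let $e\in S\cap A$, and let $\vec g_e$ lie in the span of the columns indexed by $T\subseteq A\setminus S$. A vector drawn from $\nu_{A,z}$ covers $S$ at $e$ with probability at least
\[
z^{|T|}\cdot\frac z2\cdot\left(1-\frac z2\right)^{|S\cap A|-1}.
\]
\end{lemma}
\begin{IEEEproof}
Fix $Z\supseteq T\cup\{e\}$. The restriction of $\vec x$ to $Z\cap S$ is uniform on a subspace of $\F^{Z\cap S}$. By assumption, this subspace contains the unit vector at $e$. Hence, $\vec x$ covers $S$ at $e$ with probability at least $2^{-|Z\cap S|}$.

Now average over $Z$. Each element of $T$ contributes a factor $z$, and $e$ contributes $z/2$. Every other element of $S\cap A$ contributes $(1-z)+z/2$.
\end{IEEEproof}

\subsection{Upper Bound for General Codes}
Call $S$ \emph{$w$-light} if, for some $e\in S$, the column $\vec g_e$ is a sum of at most $w$ columns outside $S$.

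\begin{lemma}\label{lem:light}
For every integer $1\le w\le k$, some list of at most $2n^2B(w,\ell)$ dual codewords covers all $w$-light sets of size at most $\ell$.
\end{lemma}
\begin{IEEEproof}
Take $A=[n]$ and $z=\min\{1,2w/(w+\ell)\}$. Since $w+\ell\le n$, we have $z/2\ge1/n$. By Lemma~\ref{lem:window}, each of these sets is covered with probability at least $1/(nB(w,\ell))$. Apply Lemma~\ref{lem:cover}.
\end{IEEEproof}

\begin{thm}\label{thm:upper}
For every binary linear $[n,k]$ code $\code$ and $1\le\ell\le r$,
\[
\rho_\ell(\code)\le3n^2B(k,\ell).
\]
\end{thm}
\begin{IEEEproof}
By F1, every coverable set is $k$-light. Use Lemma~\ref{lem:light} and add at most $r$ rows.
\end{IEEEproof}

\begin{note}
The choice $A=[n]$, $z=1$ is uniform sampling. Summing Lemma~\ref{lem:window} over the positions of a decodable set of size $i$ then gives the probability $i2^{-i}$ used in~\cite{ysbk}. We do not optimize polynomial factors. For short codes, such as the Golay code, the numerical bounds of~\cite{ysbk} remain the better ones.
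\end{note}

\subsection{The Worst Case}
To prove a converse, we produce many sets that can be covered in only one way. The rows forced in this manner correspond to chordless circuits, whose role in minimum representations of binary matroids was established in~\cite{bbm}. We count them by a variant of the random coding argument for minimal codewords~\cite{ab}.

\begin{thm}\label{thm:lower}
Let $1\le\ell\le n-k$ and $j=\lceil\log(2\ell)\rceil$. If $k>j$, then there is a binary linear $[n,k]$ code $\code$ with
\[
\rho_\ell(\code)\ge\frac{B(k-j,\ell)}{8\ell n}.
\]
\end{thm}
\begin{IEEEproof}
Put $a=k-j$ and $N=a+\ell$. We first choose $N$ columns at random, and then complete them to a generator matrix.

\emph{Step 1}. For each $W\subseteq[N]$ with $1\le|W|\le a+1$, fix an element $e\in W$ and a set $T$ of size $a$ with
\[
W\setminus\{e\}\subseteq T\subseteq[N]\setminus\{e\}.
\]
Let $S=[N]\setminus T$, so that $|S|=\ell$. Choose $\vec g_1,\dots,\vec g_N\in\F^k$ independently and uniformly. Call $W$ \emph{forced} if the following conditions hold:
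\begin{itemize}
\item the columns in $T$ are linearly independent;
\item the columns in $W$ sum to zero;
\item no column in $S\setminus\{e\}$ lies in the span of those in $T$.
\end{itemize}
Reveal first the columns in $T$, then $\vec g_e$, and then the others. The probability that $W$ is forced is at least
\[
(1-2^{-j})\,2^{-k}\,(1-2^{-j})^{\ell-1}\ge2^{-k}(1-\ell2^{-j})\ge2^{-k-1}.
\]
Hence, for some choice of the columns, the number of forced sets is at least
\[
2^{-k-1}\sum_{i=1}^{a+1}\binom Ni\ge2^{-k-1}\sum_{i=0}^{a}\binom Ni\ge\frac{2^{-j-1}B(a,\ell)}{N+1}.
\]
For $a<\ell$, the last step follows from \eqref{eq:binom} and \eqref{eq:E}. For $a\ge\ell$, it holds because the sum is at least $2^{N-1}$. Since $2^j<4\ell$ and $N+1\le n$, there are at least $B(a,\ell)/(8\ell n)$ forced sets.

\emph{Step 2}. The chosen columns have rank at least $a$. Append at most $j$ columns, linearly independent modulo their span, to reach rank $k$. Then append zero columns to reach length $n$, which is possible because $N+j\le n$. The restriction to $[N]$ of any dual codeword of the resulting code is a linear relation among $\vec g_1,\dots,\vec g_N$.

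Let $W$ be forced. The corresponding set $S$ is coverable. By the third condition, a dual codeword can cover it only at $e$. By the first two conditions, the support of such a codeword meets $[N]$ exactly in $W$. Therefore, different forced sets require different rows.
\end{IEEEproof}

\begin{cor}\label{cor:exact}
Uniformly in $k\ge1$ and $1\le\ell\le n-k$,
\[
\log\max_\code\rho_\ell(\code)=E(k,\ell)+O(\log^2n),
\]
where the maximum is over all binary linear $[n,k]$ codes.
\end{cor}
\begin{IEEEproof}
The upper bound is Theorem~\ref{thm:upper}. Let $j$ be as in Theorem~\ref{thm:lower}. If $k>j$, the minimizer $z$ for $B(k-j,\ell)$ is at least $1/\ell$, and so $B(k,\ell)\le\ell^jB(k-j,\ell)$. If $k\le j$, the choice $z=1/\ell$ gives $B(k,\ell)\le2\ell^j$, and the bound $\rho_\ell\ge1$ suffices. In both cases, $\ell^j=2^{O(\log^2n)}$.
\end{IEEEproof}

\section{Achieving ML Performance}\label{sec:ml}
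The sets used in Theorem~\ref{thm:lower} need not be decodable, so that theorem does not limit $\rhoD_\ell$. For $\ell\le k$, the distinction does not affect the exponent. Indeed, Lemma~\ref{lem:spike} in Appendix~\ref{app:spike} gives $[n,k]$ codes with $\rhoD_\ell\ge2^{\ell-1}/\ell$ whenever $\ell\le\min\{k,r\}$. We show next that the situation changes for $\ell>k$.

\subsection{Decodable Stopping Sets}
A decodable set can be covered at any one of its positions. If every position needs a heavy dual codeword, then $\code$ has codewords that are nonzero on most of the set and vanish on almost all of an information set outside it. A few such codewords locate the useful coordinates. Describing a set by a short fingerprint that confines it to a small region is the idea of the container method, which goes back to~\cite{kw}.

\begin{thm}\label{thm:block}
For every binary linear $[n,k]$ code $\code$, and all integers $1\le\ell\le r$, $1\le w\le k$ and $m\ge1$,
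\[
\rhoD_\ell(\code)\le4n^2\Big(B(w,\ell)+(n2^k)^m\,2^{(1-w/k)^m\ell}\Big).
\]
\end{thm}
\begin{IEEEproof}
Lemma~\ref{lem:light} takes care of the $w$-light sets. Let $S$ be a nonempty decodable set of size at most $\ell$ that is not $w$-light, and put $\ell'=(1-w/k)^m\ell$.

\emph{Step 1}. By F2, there is a set $T$ disjoint from $S$ whose columns form a basis. By F3, for every $e\in S$, more than $w$ of the $k$ codewords $\vec c^f$, $f\in T$, are nonzero at $e$.

Choose $f_1,\dots,f_m\in T$ independently and uniformly. Let $A_0$ be the set of positions where all of $\vec c^{f_1},\dots,\vec c^{f_m}$ vanish. Each $e\in S$ belongs to $A_0$ with probability at most $(1-w/k)^m$. We may therefore fix $f_1,\dots,f_m$ so that $|A_0\cap S|\le\ell'$. Take any $e\in S$, and set
\begin{equation}\label{eq:A}
A=A_0\cup\{f_1,\dots,f_m,e\}.
\end{equation}
Then $T\subseteq A\setminus S$ and $|A\cap S|\le\ell'+1$. By Lemma~\ref{lem:window}, a vector drawn from $\nu_{A,1}$ covers $S$ with probability at least $2^{-\ell'-1}$.

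\emph{Step 2}. A set of the form \eqref{eq:A} is specified by $m$ codewords of $\code$ and $m+1$ positions. Hence, all such sets belong to a family of size at most $n(n2^k)^m$ that does not depend on $S$. Draw $A$ uniformly from this family, and then draw a vector from $\nu_{A,1}$. Each set $S$ under consideration is covered with probability at least
\[
\frac{2^{-\ell'-1}}{n(n2^k)^m}.
\]
By Lemma~\ref{lem:cover}, $4n^2(n2^k)^m2^{\ell'}$ rows cover all of them. It remains to add the rows from Lemma~\ref{lem:light}, and at most $r\le2n^2B(w,\ell)$ rows for the rank.
\end{IEEEproof}

\begin{cor}\label{cor:block}
\leavevmode
\begin{enumerate}
\item[i)] Let $k/n\to R$ and $\ell/n\to\lambda$, where $0<R<\lambda\le1-R$. For all $0<\beta<1$ and all integers $m\ge1$, every sequence of codes with these parameters satisfies
\begin{multline}\label{eq:blockexp}
\limsup\tfrac1n\log\rhoD_\ell(\code)\\
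\le\max\{E(\beta R,\lambda),\ mR+(1-\beta)^m\lambda\}.
\end{multline}
For suitable $\beta$ and $m$, the right-hand side is strictly smaller than $E(R,\lambda)$.
\item[ii)] For every code and $k\le\ell\le r$,
\[
\rhoD_\ell(\code)\le2^{O(k+\log^2n)}\,(\ell/k)^{2k/3}.
\]
\end{enumerate}
\end{cor}
\begin{IEEEproof}
For i), take $w=\lceil\beta k\rceil$ in Theorem~\ref{thm:block}. We have $E(\beta R,\lambda)<E(R,\lambda)$ and $R<E(R,\lambda)$. So, for $m=1$ and $\beta$ close to one, both terms of the maximum are smaller than $E(R,\lambda)$.

For ii), take $w=\lceil2k/3\rceil$ and $m=1+\lfloor\log_3(\ell/k)\rfloor$. By \eqref{eq:Bsize},
\[
B(w,\ell)\le\left(\frac{3\mathrm e\ell}{2k}\right)^{2k/3+1}.
\]
Moreover, $(1-w/k)^m\ell\le k$, $n^m=2^{O(\log^2n)}$, and $2^{km}\le2^k(\ell/k)^{k/\log3}$. The claim follows since $1/\log3<2/3$.
\end{IEEEproof}

In the range of i), Corollaries~\ref{cor:exact} and~\ref{cor:block} show that the worst cases of $\rho_\ell$ and $\rhoD_\ell$ are exponentially far apart.

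\subsection{Attaining the ML Error Exponent}
We now allow the iterative decoder to fail on some decodable patterns, provided that their number is controlled by the failures of the ML decoder. This gives an exponential saving also for $\ell\le k$. Define
\[
\gamma(\lambda)\triangleq\max_{0\le\mu\le\lambda}\left\{h\left(\frac{1-\mu}2\right)-(1-\mu)\right\}.
\]
The expression in braces is concave in $\mu$. It vanishes at $\mu=0$ and has its maximum at $\mu=3/5$. Hence,
\[
\gamma(\lambda)=\begin{cases}h\left(\frac{1-\lambda}2\right)-(1-\lambda),&\lambda\le3/5,\\ \log(5/4),&\lambda\ge3/5,\end{cases}
\]
and $0<\gamma(\lambda)<\lambda$ for $0<\lambda<1$.

We need the following consequence of the Kruskal--Katona theorem, due to Bollob\'as and Thomason.

\begin{lemma}[\cite{bt}]\label{lem:bt}
Let $\mathcal Q$ be a family of subsets of an $N$-element set, closed under taking subsets. Let $\phi_s$ be the fraction of the $s$-element subsets that belong to $\mathcal Q$. Then $\phi_i^{\,i-1}\le\phi_{i-1}^{\,i}$ for $2\le i\le N$.
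\end{lemma}

\begin{thm}\label{thm:near}
For every binary linear $[n,k]$ code and $1\le\ell\le r$, there is a parity-check matrix $H$ with at most $9n^52^{n\gamma(\ell/n)}$ rows such that
\[
\Psi_H(i)\le\Psi_{\ML}(i)+4n^4\,\Psi_{\ML}(i+1),\qquad1\le i\le\ell.
\]
\end{thm}
\begin{IEEEproof}
Fix $i\le\ell$ and put $m=n-i$. Call a decodable set of size $i$ \emph{safe} if it stays decodable after any one position is added, and \emph{unsafe} otherwise. Every unsafe set lies in an undecodable set of size $i+1$. So the number $U$ of unsafe sets satisfies
\begin{equation}\label{eq:U}
U\le n\,\Psi_{\ML}(i+1).
\end{equation}

Fix a position $e$. Let $\mathcal D$ be the family of decodable sets of size $i$ that contain $e$, and assume that it is nonempty. For $S\in\mathcal D$, let $X(S)$ be the set of dual codewords that cover $S$ at $e$. By F2, $|X(S)|=2^{r-i}$. For a dual codeword $\vec x$, put
\[
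\mathcal D(\vec x)=\{S\in\mathcal D:\vec x\in X(S)\}.
\]
Draw $S$ uniformly from $\mathcal D$, and then $\vec x$ uniformly from $X(S)$. The resulting distribution $\nu$ satisfies
\begin{equation}\label{eq:nu}
\nu(\vec x)=\frac{|\mathcal D(\vec x)|}{2^{r-i}|\mathcal D|}\ge\frac{|\mathcal D(\vec x)|}{2^{r-i}\binom{n-1}{i-1}}.
\end{equation}
Call $\vec x$ \emph{good} if $\mathcal D(\vec x)$ is nonempty and at most a fraction $1/(2i)$ of its members are unsafe. We show that good vectors cover many sets, and that almost all safe sets are covered by many good vectors.

\emph{Step 1}. We claim that a good vector $\vec x$ with $N$ zero entries satisfies
\begin{equation}\label{eq:good}
|\mathcal D(\vec x)|\ge\frac12\binom N{i-1}.
\end{equation}
This is clear if $i=1$ or $N=i-1$, so let $2\le i\le N$. Let $\mathcal Q$ consist of the sets $P$ of zero positions of $\vec x$ for which $P\cup\{e\}$ is decodable. In the notation of Lemma~\ref{lem:bt}, $|\mathcal D(\vec x)|=\phi_{i-1}\binom N{i-1}>0$.

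Count the pairs $P\subset P'$ in $\mathcal Q$ with $|P|=i-1$ and $|P'|=i$. If $P\cup\{e\}$ is safe, then all $N-i+1$ extensions of $P$ belong to $\mathcal Q$. Therefore,
\[
i\,\phi_i\binom Ni\ge\left(1-\frac1{2i}\right)(N-i+1)\,\phi_{i-1}\binom N{i-1},
\]
that is, $\phi_i\ge(1-1/(2i))\phi_{i-1}$. Together with Lemma~\ref{lem:bt}, this yields
\[
\phi_{i-1}\ge\left(1-\frac1{2i}\right)^{i-1}\ge\frac12,
\]
which proves \eqref{eq:good}.

\emph{Step 2}. Call $S\in\mathcal D$ \emph{exceptional at $e$} if more than a fraction $1/(2n)$ of the vectors in $X(S)$ are not good. Let $U_e$ be the number of unsafe sets in $\mathcal D$.

If $\vec x$ is not good, then $|\mathcal D(\vec x)|$ is at most $2i$ times the number of unsafe sets in $\mathcal D(\vec x)$. Sum this over all $\vec x$ that are not good. We find that there are at most $2i\,2^{r-i}U_e$ pairs $(S,\vec x)$ with $\vec x\in X(S)$ and $\vec x$ not good. Each exceptional set accounts for more than $2^{r-i}/(2n)$ of these pairs. Hence, at most $4niU_e$ sets are exceptional at $e$.

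\emph{Step 3}. Let $S\in\mathcal D$ be safe and not exceptional at $e$, and let $\vec x$ be uniform in $X(S)$. For $f\notin S$, the set $S\cup\{f\}$ is decodable, so $x_f$ is uniform by F2. The weight of $\vec x$ outside $S$ thus has mean $m/2$. Put $w=\lfloor m/2\rfloor$. By Markov's inequality, this weight is at most $w$ with probability at least $1/(m+1)\ge1/n$.

It follows that at least a fraction $1/(2n)$ of the vectors in $X(S)$ are good and have at least $n-1-w$ zeros. By \eqref{eq:nu}, \eqref{eq:good} and \eqref{eq:binom},
\begin{align*}
\nu(X(S))&\ge\frac1{4n}\cdot\frac{\binom{n-1-w}{i-1}}{\binom{n-1}{i-1}}
=\frac1{4n}\cdot\frac{\binom mw}{\binom{n-1}w}\\
&\ge\frac{2^{m-nh(m/(2n))}}{4n^2}\ge\frac{2^{-n\gamma(\ell/n)}}{4n^2}.
\end{align*}
By Lemma~\ref{lem:cover}, some list of at most $8n^32^{n\gamma(\ell/n)}$ dual codewords covers each such $S$ at $e$.

\emph{Step 4}. Let $H$ consist of these lists for all $i\le\ell$ and $e\in[n]$, and of at most $r$ further rows for the rank. It has at most $9n^52^{n\gamma(\ell/n)}$ rows.

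If a set of size $i$ is safe and is exceptional at none of its positions, then all its symbols are recovered in the first iteration. Since $\sum_eU_e=iU$ and $i<n$, the number of the remaining decodable sets of size $i$ is at most
\[
U+4ni^2U\le4n^3U.
\]
An application of \eqref{eq:U} completes the proof.
\end{IEEEproof}

\begin{cor}\label{cor:fer}
Every binary linear code of length $n$ and rate $0<R<1$ has a parity-check matrix $H$ with at most
\[
9n^52^{n\gamma(1-R)}\le9n^5(5/4)^n
\]
rows such that, simultaneously for all $0<p<1$,
\[
\FER_H(p)\le\left(1+\frac{4n^4}p\right)\FER_{\ML}(p).
\]
In particular, along any sequence of codes, the two decoders have the same error exponent at each fixed $p$.
\end{cor}
\begin{IEEEproof}
Take $\ell=r$ in Theorem~\ref{thm:near}. Both decoders fail on all patterns of size greater than $r$. Furthermore,
\[
\sum_{i=1}^r\Psi_{\ML}(i+1)\,p^i(1-p)^{n-i}\le\frac{1-p}p\,\FER_{\ML}(p),
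\]
and the claim follows.
\end{IEEEproof}

\subsection{Codes of Low Rate}
The exponent in Corollary~\ref{cor:fer} does not tend to zero with the rate. For small $R$, we use a different argument. Call $S$ \emph{$J$-robust} if every nonzero codeword has more than $J$ nonzero entries outside $S$. Equivalently, $S$ stays decodable after any $J$ or fewer further erasures.

\begin{thm}\label{thm:robust}
For a binary linear $[n,k]$ code and integers $1\le\ell\le r$ and $J\ge1$, put
\[
w=\min\left\{k,\left\lceil\frac k2+\frac n{2\sqrt J}\right\rceil\right\}.
\]
There is a parity-check matrix $H$ with at most $3n^2B(w,\ell)$ rows that corrects all $J$-robust patterns of size at most $\ell$. For $\ell=r$, it satisfies, for all $0<p<1$,
\[
\FER_H(p)\le\left(\frac{n+1}p\right)^J\FER_{\ML}(p).
\]
\end{thm}
\begin{IEEEproof}
Subsets of $J$-robust sets are $J$-robust. By Lemma~\ref{lem:light}, the first claim follows once we show that every nonempty $J$-robust set $S$ is $w$-light. It is $k$-light by F2.

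Take $e\in S$ and a set $T$ disjoint from $S$ whose columns form a basis. Let $V=[n]\setminus(S\cup T)$. Define a random vector $\vec x$ as follows. On $S$, it is the unit vector at $e$. On $V$, its entries are independent and equal one with probability $\theta=1/(2\sqrt J)$. For $f\in T$, put
\[
x_f=c^f_e+\sum_{v\in V}x_vc^f_v.
\]
By F3, $\vec x\in\dual$. Each $\vec c^f$ has at least $J$ nonzero entries in $V$. Hence, $x_f=1$ with probability at most
\[
\frac{1+(1-2\theta)^J}2\le\frac{1+\mathrm e^{-\sqrt J}}2\le\frac12+\theta.
\]
The expected weight of $\vec x$ outside $S$ is therefore at most $k/2+\theta n$. Some realization has at most this weight, so $S$ is $w$-light.

Now let $\ell=r$. If the decoder fails on the erased set $S$, then $S\cup F$ is undecodable for some $F$ with $|F|\le J$. For a fixed $F$, the set $S\cup F$ is distributed as $S$ conditioned on $F\subseteq S$. It is thus undecodable with probability at most $p^{-J}\FER_{\ML}(p)$. There are at most $(n+1)^J$ choices of $F$.
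\end{IEEEproof}

For every $\epsilon>0$, a sufficiently large constant $J$ therefore gives a frame error rate within a polynomial factor of the ML one, with at most $2^{n(E(R/2,1-R)+\epsilon)}$ rows for large $n$.

\subsection{Case Study: Random Codes}
A code with a random generator matrix shows how far the last two results can be improved. The proof, given in Appendix~\ref{app:random}, bounds the number of sets that a single row can cover, as do the lower bounds in~\cite{sv}.

\begin{lemma}\label{lem:random}
Let $0<R<1$ and $\epsilon>0$. There are $p\in(0,1)$ and $c>0$ such that, for all large $n$, some $[n,\lfloor Rn\rfloor]$ code has the following two properties. First, $\FER_{\ML}(p)\le2^{-cn}$. Second, every parity-check matrix $H$ with $\FER_H(p)\le1/2$ has at least $2^{n(h(R/2)-R-\epsilon)}$ rows.
\end{lemma}

Let $\xi(R)$ be the infimum of the numbers $\xi$ with the following property. Every sequence of $[n,\lfloor Rn\rfloor]$ codes has parity-check matrices with at most $2^{\xi n}$ rows, for large $n$, such that $\FER_H(p)\le n^{O(1)}\FER_{\ML}(p)$ at each fixed $p$.

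\begin{cor}\label{cor:xi}
For $2/5\le R<1$,
\[
\xi(R)=h(R/2)-R.
\]
For $0<R<2/5$,
\[
h(R/2)-R\le\xi(R)\le\min\{\log(5/4),\,E(R/2,1-R)\}.
\]
In particular, $\max_R\xi(R)=\log(5/4)$, and $\xi(R)=\frac R2\log\frac1R+O(R)$ as $R\to0$.
\end{cor}
\begin{IEEEproof}
The upper bounds are Corollary~\ref{cor:fer} and Theorem~\ref{thm:robust}. For the codes of Lemma~\ref{lem:random}, a polynomial factor forces $\FER_H(p)\le1/2$ for large $n$, which gives the lower bound. The last estimate follows from \eqref{eq:Bsize} and from $h(R/2)=\frac R2\log\frac1R+O(R)$.
\end{IEEEproof}

\section{Numerical Results}\label{sec:num}
Table~\ref{tbl} lists the exponents for $\ell=r$, normalized by $n$. The column of earlier bounds refers to $\rhoD_r$. It shows $1-R$~\cite{ht,ysbk}, or $h(R)$~\cite{wag} where that bound applies and is smaller. The entries for $\rhoD_r$ in the first four rows are obtained from \eqref{eq:blockexp} with $(\beta,m)=(0.7,2)$, $(0.7,1)$, $(0.75,1)$ and $(0.8,1)$, respectively. In the last two rows they are exact, by Theorem~\ref{thm:upper} and Lemma~\ref{lem:spike}.

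\begin{table}[t]
\centering
\caption{Worst-case exponents of the number of rows, $\ell=r$}
\label{tbl}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}cccccc@{}}
\toprule
 & Earlier & $\rho_r$ & $\rhoD_r$ & \multicolumn{2}{c}{$\xi(R)$}\\
$R$ & bounds & exact & upper & upper & lower\\
\midrule
$1/10$ & 0.469 & 0.369 & 0.293 & 0.233 & 0.186\\
$1/5$  & 0.722 & 0.522 & 0.440 & 0.322 & 0.269\\
$1/3$  & 0.667 & 0.585 & 0.525 & 0.322 & 0.317\\
$2/5$  & 0.600 & 0.571 & 0.538 & 0.322 & 0.322\\
$1/2$  & 0.500 & 0.500 & 0.500 & 0.311 & 0.311\\
$2/3$  & 0.333 & 0.333 & 0.333 & 0.252 & 0.252\\
\bottomrule
\end{tabular}
\end{table}

At rate $1/2$, for example, some codes need $2^{n/2-o(n)}$ rows to correct every decodable pattern. Yet, for large $n$, every code of this rate attains the ML error exponent with fewer than $2^{0.312n}$ rows.

\section{Conclusions}\label{sec:concl}
We have found the worst-case exponent of the stopping redundancy hierarchy at every level. We have also shown that correcting the decodable patterns has a smaller exponent once $\ell/n$ exceeds the rate by a constant. For rates of at least $2/5$, we have determined the exponent of the number of rows that every code needs to come within a polynomial factor of the ML frame error rate.

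Two gaps remain. The worst-case exponent of $\rhoD_\ell$ is not known for $\ell>k$. For $\ell=r$ and $R\to0$, Lemma~\ref{lem:random} and Corollary~\ref{cor:block} place it between $\frac12$ and $\frac23$ times $R\log\frac1R$, to first order. We also do not know whether $\xi(R)=h(R/2)-R$ for $R<2/5$.

\appendices
\section{}\label{app:spike}
This appendix shows that the base two is needed for decodable sets when $\ell\le k$. The code below represents the matroid known as the tipless binary spike~\cite{oxley}.

\begin{lemma}\label{lem:spike}
For $1\le\ell\le\min\{k,n-k\}$, there is a binary linear $[n,k]$ code $\code$ with $\rhoD_\ell(\code)\ge2^{\ell-1}/\ell$.
\end{lemma}
\begin{IEEEproof}
Let $\vec e_1,\dots,\vec e_\ell$ be the unit vectors of $\F^\ell$, and let $\vec1$ be the all-one vector. Consider the $[2\ell,\ell]$ code whose parity-check matrix $H_0$ has the columns $\vec e_i$ and $\vec e_i+\vec1$, $1\le i\le\ell$.

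For $\vec u\in\F^\ell$ of even weight, let $S_{\vec u}$ index the columns $\vec e_i+u_i\vec1$. They form the matrix $M=I+\vec1\vec u^{\mathsf T}$, which satisfies $M^2=I$. Hence, $S_{\vec u}$ is decodable. The dual codeword $\vec a^{\mathsf T}H_0$ covers it if and only if $\vec a^{\mathsf T}M=\vec e_i^{\mathsf T}$ for some $i$, that is, $\vec a=\vec e_i+\vec u$. So each dual codeword covers at most $\ell$ of the $2^{\ell-1}$ sets $S_{\vec u}$.

Finally, take the direct sum with any $[n-2\ell,k-\ell]$ code. The sets $S_{\vec u}$ stay decodable, and every dual codeword of the sum restricts to a dual codeword of the first summand.
\end{IEEEproof}

\section{}\label{app:random}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:random}]
Choose $0<\omega<R/2$ with $h(\omega)\ge h(R/2)-\epsilon/3$. Since $h(\omega/R)<1$, we can choose $\delta>0$ such that $3\delta<\min\{\epsilon/3,1-R\}$ and
\begin{equation}\label{eq:delta}
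(R+3\delta)\,h\!\left(\frac\omega{R+3\delta}\right)<R.
\end{equation}
Put $p=1-R-2\delta$ and $k=\lfloor Rn\rfloor$. Call an erased set $S$ \emph{typical} if $m=n-|S|$ lies between $(R+\delta)n$ and $(R+3\delta)n$. Typical sets are nonempty, and the channel produces a typical set except with exponentially small probability.

Choose $\vec g_1,\dots,\vec g_n\in\F^k$ independently and uniformly, and fix a typical $S$. The columns outside $S$ fail to span $\F^k$ with probability at most $2^{k-m}\le2^{-\delta n}$. Each nonzero vector is a relation among the columns with probability $2^{-k}$. So the expected number of relations that cover $S$ and have weight at most $\omega n$ outside $S$ is at most
\[
n\,2^{mh(\omega n/m)-k}.
\]
This is exponentially small by \eqref{eq:delta}, because $mh(\omega n/m)$ increases with $m$.

By averaging, for some $c>0$ and all large $n$, we can fix the columns so that the following holds with probability at least $1-2^{-cn}$. The erased set is typical, the columns outside it span $\F^k$, and every dual codeword that covers it has weight greater than $\omega n$ outside it. The columns then generate an $[n,k]$ code with $\FER_{\ML}(p)\le2^{-cn}$.

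Suppose that $\FER_H(p)\le1/2$. For large $n$, with probability at least $1/3$, the erased set is typical and is covered by a row of $H$ of weight $v+1$ for some $v>\omega n$. Given $m$, a fixed row of this weight covers the erased set with probability at most $n\binom mv/\binom{n-1}v$. This ratio is non-increasing in $v$. For typical $m$, the probability is therefore at most
\[
\frac{n\,2^m}{\binom{n-1}{\lfloor\omega n\rfloor}}\le2^{n(R+3\delta-h(\omega))+o(n)}.
\]
By the union bound, $H$ has at least $2^{n(h(\omega)-R-3\delta)-o(n)}$ rows. For large $n$, this exceeds $2^{n(h(R/2)-R-\epsilon)}$.
\end{IEEEproof}

\begin{thebibliography}{16}
\bibitem{di} C.~Di, D.~Proietti, I.~E. Telatar, T.~J. Richardson, and R.~L. Urbanke, ``Finite-length analysis of low-density parity-check codes on the binary erasure channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~6, 2002.
\bibitem{sv} M.~Schwartz and A.~Vardy, ``On the stopping distance and the stopping redundancy of codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~3, 2006.
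\bibitem{hs} J.~Han and P.~H. Siegel, ``Improved upper bounds on stopping redundancy,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~1, 2007.
\bibitem{hsv} J.~Han, P.~H. Siegel, and A.~Vardy, ``Improved probabilistic bounds on stopping redundancy,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~4, 2008.
\bibitem{ht} H.~D.~L. Hollmann and L.~M. G.~M. Tolhuizen, ``On parity-check collections for iterative erasure decoding that correct all correctable erasure patterns of a given size,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~2, 2007.
\bibitem{aa} R.~Ahlswede and H.~Aydinian, ``On generic erasure correcting sets and related problems,'' arXiv:1108.1161, 2011.
\bibitem{hehn} T.~Hehn, O.~Milenkovic, S.~Laendner, and J.~B. Huber, ``Permutation decoding and the stopping redundancy hierarchy of cyclic and extended cyclic codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~12, 2008.
\bibitem{zhu} J.~Zhu, ``Limits of weight-bounded redundant checks for peeling decoding of random regular LDPC codes,'' arXiv:2610.05260, 2026.
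\bibitem{ysbk} Y.~Yakimenka, V.~Skachek, I.~E. Bocharova, and B.~D. Kudryashov, ``Stopping redundancy hierarchy beyond the minimum distance,'' arXiv:1804.06770, 2018.
\bibitem{wag} J.~H. Weber and K.~A.~S. Abdel-Ghaffar, ``Results on parity-check matrices with optimal stopping and/or dead-end set enumerators,'' arXiv:cs/0607024, 2006.
\bibitem{prange} E.~Prange, ``The use of information sets in decoding cyclic codes,'' \emph{IRE Trans. Inf. Theory}, vol.~8, no.~5, 1962.
\bibitem{bbm} K.~B\'erczi, E.~Boros, and K.~Makino, ``Matroid Horn functions,'' arXiv:2301.06642, 2023.
\bibitem{ab} A.~Ashikhmin and A.~Barg, ``Minimal vectors in linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~5, 1998.
\bibitem{kw} D.~J. Kleitman and K.~J. Winston, ``On the number of graphs without 4-cycles,'' \emph{Discrete Math.}, vol.~41, 1982.
\bibitem{bt} B.~Bollob\'as and A.~Thomason, ``Threshold functions,'' \emph{Combinatorica}, vol.~7, no.~1, pp.~35--38, 1987.
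\bibitem{oxley} J.~Oxley, \emph{Matroid Theory}, 2nd~ed. Oxford University Press, 2011.
\end{thebibliography}
\end{document}
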